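# A Short Proof of the High Probability Bounds for Sparse Online-to-Batch Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang et al. showed that stochastic gradient descent, followed by one composite gradient step that restores sparsity, has error approximately $\mathcal O(\log(\log(T)/\delta)/\lambda T)$ with high probability. We give a short, self-contained proof. Jensen's inequality, applied to translated iterates, bounds the final error by the average error of the iterates plus the squared average noise. Each of these two quantities is then bounded by one telescoping sum and the same scalar supermartingale. The resulting theorem is stronger than the original: it needs no third derivative, and it has no dependence on the dimension, no $\log\log T$ factor and no $\lambda^{-4}T^{-2}$ term. The same lemmas handle the two companion algorithms.

**Index Terms**—Sparse learning, stochastic composite optimization, high probability bounds

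## 1 Introduction

Stochastic Composite Optimization (SCO) uses independent samples $z_1,\dots,z_T$ to solve

$$\min_{\mathbf w\in\mathcal W}\ \phi(\mathbf w)=F(\mathbf w)+\Psi(\mathbf w),\qquad F(\mathbf w)=\mathrm E_z[f(\mathbf w,z)],\tag{1}$$

where $F$ is $\lambda$-strongly convex and $L$-smooth, and $\Psi$ is a convex regularizer such as the $\ell_1$ norm. An average of the iterates of Stochastic Gradient Descent (SGD) is accurate but rarely sparse. Zhang et al. [1] therefore add one composite gradient step with the full regularizer, which they call sparse online-to-batch conversion.

They analyze three such algorithms. The strongest result for SGD, which we take as their main theorem, concerns AverageSL. This algorithm averages the last $\alpha T$ iterates and stochastic gradients before converting. Let $G$ and $\tilde G$ bound the stochastic gradients of $F$ and $\phi$, let $\|\nabla^2[\nabla F]_i\|_2\le M$ for $i=1,\dots,d$, and put $\Lambda=\log(\log(T)/\delta)$. For $T\ge4$ and $\delta\in(0,1/e)$, [1, Theorem 3] states that with probability at least $1-2\delta$ the output $\widetilde{\mathbf w}$ satisfies

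$$\begin{aligned}\phi(\widetilde{\mathbf w})-\phi(\mathbf w_*)\le{}&\frac{C_4\Lambda\tilde G^2}{\lambda\alpha T}+\frac{C_5\Lambda\tilde G^2}{\lambda(1-\alpha)T}+\frac{C_6\log(1/(1-\alpha))\tilde G^2}{\alpha\lambda T}\\&+\frac{8G^2\log((d+1)/\delta)}{\alpha LT}+\frac{C_3^2\Lambda^2G^4dM^2}{\lambda^4(1-\alpha)^2\alpha^2LT^2}.\end{aligned}\tag{2}$$

The proof in [1] meets three difficulties. First, the average gradient differs from the gradient at the average point, and the difference is estimated by Taylor expansion. Second, the variance of the SGD martingale depends on the distances $\|\mathbf w_t-\mathbf w_*\|$, so a uniform bound on them is imported from [2]. Third, the vector noise is controlled by the matrix Freedman inequality [3].

In this paper we avoid all three tools. The gradient at the average point never appears in our main proof. Weighting the SGD recursion by $\sqrt{t/T}$ lets the objective errors absorb the variance, so no prior distance bound is needed. A second weighted sum reduces the vector noise to the same scalar inequality. The only probabilistic results we quote are Hoeffding's lemma and Ville's inequality.

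## 2 Related Work

We review the closest proofs and identify the ideas we borrow.

### 2.1 High Probability Bounds for SGD

Rakhlin et al. [2] bound all the distances $\|\mathbf w_t-\mathbf w_*\|$ by unrolling the SGD recursion and combining a peeled Freedman inequality with an induction. Harvey et al. [4] removed the resulting $\log\log T$ for suffix averaging, so that improvement is theirs. They first control the conditional variance through a theorem on recursive stochastic processes, and then bound the martingale. The simpler analysis in [5] treats a different step size and average, and uses an unrolled recursion together with a generalized Freedman inequality. Zhu [6] treats weighted averages for smooth objectives by an induction on moment generating functions.

Lemma 4 below is a single-stage argument built from known ideas. Increasing weights appear in [7], [8], and fractional powers of $t$ in [9]. Here they serve only as a proof device for an unweighted suffix. Kakade and Tewari [10] bound the variance by the excess risk. Cancelling the variance term inside an exponential moment is the approach of [11], [12].

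### 2.2 Conversion and Vector Concentration

For a single point, Lemma 1 is the inexact descent inequality used in [1]. For several points, its quadratic upper bound on $F$ agrees, up to an additive constant, with a quadratic in Drori's interpolation construction [13, Definition 2.1]. We have not seen it applied to online-to-batch conversion. Lemma 2 is standard. Dimension-free bounds such as Lemma 3 are also known [14], and deriving them from pathwise inequalities is a theme of [15].

We know of no later proof of (2). One could shorten the original by quoting [4] and [14], but that would leave the probabilistic work inside the citations and keep the Taylor expansion.

## 3 Preliminary and Notation

**Definitions.** Norms are Euclidean, and $\mathbf w_*$ is the minimizer of (1). The conversion map is

$$\mathcal C_L(\mathbf x,\mathbf g)=\arg\min_{\mathbf w}\ \langle\mathbf g,\mathbf w\rangle+\frac L2\|\mathbf w-\mathbf x\|^2+\Psi(\mathbf w).$$

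As in [1], the minimum is unconstrained. All our proofs remain valid if it is taken over $\mathcal W$.

**Notations and Assumptions.** The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex. The functions $F$ and $\Psi$ are convex on $\mathbb R^d$, and $\nabla F$ is $L$-Lipschitz. (Remark 1 covers the case where $F$ is controlled only on $\mathcal W$.) On $\mathcal W$, the function $F$ is $\lambda$-strongly convex, $\mathrm E_z\nabla f(\mathbf w,z)=\nabla F(\mathbf w)$ and $\|\nabla f(\mathbf w,z)\|\le G$.

Throughout, $T\ge4$, $\delta\in(0,1/e)$ and $\ell=\log(1/\delta)>1$. We take $\alpha\in(0,1)$ with $\alpha T$ an integer, and $\operatorname{avg}$ denotes the mean over $t=(1-\alpha)T+1,\dots,T$.

SGD starts at $\mathbf w_1\in\mathcal W$ and iterates

$$\hat{\mathbf g}_t=\nabla f(\mathbf w_t,z_t),\qquad \hat{\mathbf v}_t=\hat{\mathbf g}_t+\partial\Psi(\mathbf w_t),\qquad \mathbf w_{t+1}=\Pi_{\mathcal W}\Big(\mathbf w_t-\frac{\hat{\mathbf v}_t}{\lambda t}\Big),\tag{3}$$

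where $\partial\Psi(\mathbf w_t)$ is a subgradient chosen before $z_t$ is drawn. When SGD is used we assume $\|\hat{\mathbf v}_t\|\le\tilde G$, as in [1, Theorem 3]. We write

$$\mathbf e_t=\mathbf w_t-\mathbf w_*,\qquad \Delta_t=\phi(\mathbf w_t)-\phi(\mathbf w_*),\qquad \boldsymbol\xi_t=\nabla F(\mathbf w_t)-\hat{\mathbf g}_t.$$

If $\mathcal F_t$ is the history through step $t$, then $\boldsymbol\xi_t=\mathrm E[\mathbf y_t\mid\mathcal F_{t-1}]-\mathbf y_t$ both for $\mathbf y_t=\hat{\mathbf g}_t$ and for $\mathbf y_t=\hat{\mathbf v}_t$.

**Tools.** We use two textbook facts.

- *Hoeffding's lemma* [16]: if $|X|\le b$, then $\mathrm E\,e^{\mathrm EX-X}\le e^{b^2/2}$.
- *Ville's inequality* [17]: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

## 4 Analysis of the Sparse Learning Scheme

Section 4.1 contains the complete proof of the main theorem. Sections 4.2 and 4.3 reuse its lemmas for the other two algorithms of [1].

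### 4.1 Conversion Based on the Average Solution

**Algorithm 1.** AverageSL [1]

1. Run (3) for $T$ steps.
2. Return $\widetilde{\mathbf w}=\mathcal C_L(\operatorname{avg}\mathbf w_t,\ \operatorname{avg}\hat{\mathbf g}_t)$.

**Theorem 1.** *With probability at least $1-2\delta$, the output of Algorithm 1 satisfies*

$$\phi(\widetilde{\mathbf w})-\phi(\mathbf w_*)\le\frac{20\tilde G^2\log(1/\delta)}{\lambda\alpha\sqrt{1-\alpha}\,T}+\frac{2G^2\log(4/\delta)}{\alpha LT}.$$

*In particular, (2) holds with $C_4=C_5=20$ and $C_3=C_6=0$.*

The proof rests on one deterministic lemma and one martingale inequality, which is applied twice.

**Lemma 1.** *Let $\mathbf x_1,\dots,\mathbf x_n\in\mathcal W$ have mean $\bar{\mathbf x}$, and let $\bar{\mathbf g}=\frac1n\sum_i\nabla F(\mathbf x_i)$. For every $\mathbf g\in\mathbb R^d$,*

$$\phi\big(\mathcal C_L(\bar{\mathbf x},\mathbf g)\big)\le\frac1n\sum_{i=1}^n\phi(\mathbf x_i)+\frac1{2L}\|\bar{\mathbf g}-\mathbf g\|^2.$$

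**Proof for Lemma 1.** Write $\mathcal C_L(\bar{\mathbf x},\mathbf g)=\bar{\mathbf x}+\mathbf h$. This point is the mean of the translates $\mathbf x_i+\mathbf h$, so convexity and smoothness give

$$F(\bar{\mathbf x}+\mathbf h)\le\frac1n\sum_iF(\mathbf x_i+\mathbf h)\le\frac1n\sum_iF(\mathbf x_i)+\langle\bar{\mathbf g},\mathbf h\rangle+\frac L2\|\mathbf h\|^2.$$

The first-order optimality condition for $\bar{\mathbf x}+\mathbf h$, tested at $\bar{\mathbf x}$, gives

$$\Psi(\bar{\mathbf x}+\mathbf h)+\langle\mathbf g+L\mathbf h,\mathbf h\rangle\le\Psi(\bar{\mathbf x})\le\frac1n\sum_i\Psi(\mathbf x_i).$$

Add the two inequalities and use $\langle\bar{\mathbf g}-\mathbf g,\mathbf h\rangle-\frac L2\|\mathbf h\|^2\le\frac1{2L}\|\bar{\mathbf g}-\mathbf g\|^2$. □

**Lemma 2.** *Let $\mathbf y_1,\dots,\mathbf y_N$ be adapted to a filtration $(\mathcal F_t)$, with $\|\mathbf y_t\|\le B$, and let $\boldsymbol\xi_t=\mathrm E[\mathbf y_t\mid\mathcal F_{t-1}]-\mathbf y_t$. Let $\mathbf u_t$ be $\mathcal F_{t-1}$-measurable and $a>0$. With probability at least $1-\delta$, for all $k\le N$,*

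$$\sum_{t=1}^k\langle\boldsymbol\xi_t,\mathbf u_t\rangle\le a\sum_{t=1}^k\|\mathbf u_t\|^2+\frac{B^2\ell}{2a}.$$

**Proof for Lemma 2.** Put $s=2a/B^2$. Hoeffding's lemma, applied conditionally to $X=s\langle\mathbf y_t,\mathbf u_t\rangle$, gives $\mathrm E[e^{s\langle\boldsymbol\xi_t,\mathbf u_t\rangle}\mid\mathcal F_{t-1}]\le e^{sa\|\mathbf u_t\|^2}$. Hence $\exp\big(s\sum_{t\le k}(\langle\boldsymbol\xi_t,\mathbf u_t\rangle-a\|\mathbf u_t\|^2)\big)$ is a supermartingale, and Ville's inequality gives the claim. □

**Lemma 3.** *In the setting of Lemma 2, with probability at least $1-\delta$,*

$$\Big\|\frac1N\sum_{t=1}^N\boldsymbol\xi_t\Big\|^2\le\frac{4B^2\log(4/\delta)}N.$$

**Proof for Lemma 3.** Let $\mathbf S_t=\sum_{i\le t}\boldsymbol\xi_i$, $b_t=1/(N+t)$ and $\mathbf u_t=b_t\mathbf S_{t-1}$. Since $b_{t-1}-b_t\ge b_t^2$ and $\|\boldsymbol\xi_t\|\le2B$, expanding the square gives

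$$b_t\|\mathbf S_t\|^2-b_{t-1}\|\mathbf S_{t-1}\|^2\le2\langle\boldsymbol\xi_t,\mathbf u_t\rangle-\|\mathbf u_t\|^2+4B^2b_t.$$

Sum over $t$, use $\sum_{t=1}^Nb_t\le\log2$, and apply Lemma 2 with $a=1/2$. The result is $\|\mathbf S_N\|^2/(2N)\le2B^2\ell+4B^2\log2=2B^2\log(4/\delta)$. □

**Lemma 4.** *Fix $1\le N\le T$. For the iterates (3), let $c_t=\sqrt{t/N}$ and $P_t=\frac\lambda2tc_t\|\mathbf e_{t+1}\|^2$. With probability at least $1-\delta$, for all $k\le N$,*

$$\frac14\sum_{t=1}^kc_t\Delta_t+P_k\le\frac{5\tilde G^2\ell}\lambda.$$

**Proof for Lemma 4.** Strong convexity gives

$$\Delta_t+\frac\lambda2\|\mathbf e_t\|^2\le\langle\hat{\mathbf v}_t+\boldsymbol\xi_t,\mathbf e_t\rangle\qquad\text{and}\qquad\frac\lambda2\|\mathbf e_t\|^2\le\Delta_t.\tag{4}$$

The first holds because $\hat{\mathbf v}_t+\boldsymbol\xi_t$ is a subgradient of $\phi$ at $\mathbf w_t$. For the second, divide $0\le\phi(\mathbf w_*+s\mathbf e_t)-\phi(\mathbf w_*)\le s\Delta_t-\frac\lambda2s(1-s)\|\mathbf e_t\|^2$ by $s$ and let $s\downarrow0$.

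Projection does not increase the distance to $\mathbf w_*$, so $\|\mathbf e_{t+1}\|^2\le\|\mathbf e_t\|^2-\frac2{\lambda t}\langle\hat{\mathbf v}_t,\mathbf e_t\rangle+\frac{\tilde G^2}{\lambda^2t^2}$. With the first part of (4), this gives the usual one-step bound

$$\Delta_t+\frac{\lambda t}2\|\mathbf e_{t+1}\|^2\le\frac{\lambda(t-1)}2\|\mathbf e_t\|^2+\frac{\tilde G^2}{2\lambda t}+\langle\boldsymbol\xi_t,\mathbf e_t\rangle.$$

Multiply by $c_t$. Because $(t-1)(\sqrt t-\sqrt{t-1})\le\sqrt t/2$, the first term on the right becomes

$$P_{t-1}+(t-1)(c_t-c_{t-1})\frac\lambda2\|\mathbf e_t\|^2\overset{(4)}{\le}P_{t-1}+\frac12c_t\Delta_t.$$

Summing, with $P_0=0$ and $\sum_{t=1}^Nc_t/t\le2$, we obtain

$$\frac12\sum_{t=1}^kc_t\Delta_t+P_k\le\frac{\tilde G^2}\lambda+\sum_{t=1}^k\langle\boldsymbol\xi_t,c_t\mathbf e_t\rangle.$$

Apply Lemma 2 with $\mathbf y_t=\hat{\mathbf v}_t$, $\mathbf u_t=c_t\mathbf e_t$ and $a=\lambda/8$. By (4) and $c_t\le1$, we have $a\|\mathbf u_t\|^2\le\frac14c_t\Delta_t$. The last sum is therefore at most $\frac14\sum_{t\le k}c_t\Delta_t+4\tilde G^2\ell/\lambda$. Rearrange and use $\ell>1$. □

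**Proof for Theorem 1.** Lemma 1, applied to the last $\alpha T$ iterates, gives

$$\phi(\widetilde{\mathbf w})-\phi(\mathbf w_*)\le\operatorname{avg}\Delta_t+\frac1{2L}\|\operatorname{avg}\boldsymbol\xi_t\|^2.$$

Use Lemma 4 with $k=N=T$, noting that every $\Delta_t\ge0$ and that $c_t\ge\sqrt{1-\alpha}$ on the suffix. Use Lemma 3 on the suffix with $\mathbf y_t=\hat{\mathbf g}_t$. With probability at least $1-2\delta$ they give

$$\operatorname{avg}\Delta_t\le\frac{20\tilde G^2\ell}{\lambda\alpha\sqrt{1-\alpha}\,T},\qquad\|\operatorname{avg}\boldsymbol\xi_t\|^2\le\frac{4G^2\log(4/\delta)}{\alpha T},\tag{5}$$

which proves the bound. Finally, (2) follows from

$$\ell\le\Lambda,\qquad\frac1{\alpha\sqrt{1-\alpha}}\le\frac1\alpha+\frac1{1-\alpha},\qquad\log\frac4\delta\le2\log\frac{d+1}\delta.\tag{6}$$

□

**Remark 1.** The translates in Lemma 1 may leave $\mathcal W$. Suppose instead that $F$ is strongly convex only on $\mathcal W$, with no convexity assumed elsewhere, and smooth only on the set over which $\mathcal C_L$ minimizes. Then Lemma 1 with $n=1$ and Lemmas 2–4 are unaffected, and so are Theorems 2 and 3 below.

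The bound (2) also survives under the hypothesis on $M$ made in [1]. Expand each coordinate of $\nabla F$ about $\bar{\mathbf w}=\operatorname{avg}\mathbf w_t$. The linear terms average to zero, so

$$\|\operatorname{avg}\nabla F(\mathbf w_t)-\nabla F(\bar{\mathbf w})\|\le\frac{\sqrt dM}2\operatorname{avg}\|\mathbf w_t-\bar{\mathbf w}\|^2\le\frac{\sqrt dM}2\operatorname{avg}\|\mathbf e_t\|^2\le\frac{\sqrt dM}\lambda\operatorname{avg}\Delta_t.$$

Lemma 1 at the single point $\bar{\mathbf w}$ now bounds the error by

$$\operatorname{avg}\Delta_t+\frac1L\|\operatorname{avg}\boldsymbol\xi_t\|^2+\frac{dM^2}{L\lambda^2}(\operatorname{avg}\Delta_t)^2.$$

By (5) and (6), this gives (2) with $C_4=C_5=20$, $C_6=0$ and $C_3G^2=20\tilde G^2$. This matches the meaning of $C_3$ in [1], where $C_3G^2$ comes from applying [2, Proposition 1] to $\phi$ and so is about $624\tilde G^2$.

### 4.2 Conversion Based on an Existing Method

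**Algorithm 2.** OptimalSL [1]

1. Run any method $\mathcal A$ on the first $(1-\alpha)T$ samples to obtain $\bar{\mathbf w}\in\mathcal W$.
2. Return $\widetilde{\mathbf w}=\mathcal C_L(\bar{\mathbf w},\ \operatorname{avg}\nabla f(\bar{\mathbf w},z_t))$.

**Theorem 2.** *Suppose $\phi(\bar{\mathbf w})-\phi(\mathbf w_*)\le\varepsilon$ with probability at least $1-\delta$. Then with probability at least $1-2\delta$,*

$$\phi(\widetilde{\mathbf w})-\phi(\mathbf w_*)\le\varepsilon+\frac{2G^2\log(4/\delta)}{\alpha LT}.$$

**Proof for Theorem 2.** Apply Lemma 1 at the single point $\bar{\mathbf w}$, and Lemma 3 to the last $\alpha T$ vectors $\mathbf y_t=\nabla f(\bar{\mathbf w},z_t)$. □

In [1, Theorem 1], the hypothesis is that $\varepsilon=C_2G^2\log(\log((1-\alpha)T)/\delta)/(\lambda(1-\alpha)T)$, and the second term is printed as $64G^2\log^2(2/\delta)/(\alpha T)$. The last line of that proof drops a factor $1/(2L)$. Since $\log(4/\delta)\le\log^2(2/\delta)$, Theorem 2 implies the corrected statement for all $L$, and the printed one for $L\ge1/32$.

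The dependence on $L$ cannot be omitted. Take $\mathcal W=[-1,1]$, $\Psi=0$, $f(w,z)=\frac L2(w-z)^2$ with $z$ a random sign, $\mathcal A$ the sample mean and $\alpha=1/T$. Then $\lambda=L$, $G=2L$ and $\widetilde w=z_T$. The error is always $L/2$, which exceeds the printed bound for large $T$ and small $L$.

### 4.3 Conversion Based on the Last Solution

**Algorithm 3.** LastSL [1]

1. Run (3) for $T$ steps.
2. Return $\widetilde{\mathbf w}=\mathcal C_{2L}(\mathbf w_T,\ \operatorname{avg}\hat{\mathbf g}_t)$.

**Theorem 3.** *With probability at least $1-2\delta$, the output of Algorithm 3 satisfies*

$$\phi(\widetilde{\mathbf w})-\phi(\mathbf w_*)\le\frac{240L\tilde G^2\log(1/\delta)}{\lambda^2T}+\frac{2G^2\log(4/\delta)}{\alpha LT}.$$

**Proof for Theorem 3.** Let $N=T-1$ and $\rho^2=10\tilde G^2\ell/(\lambda^2N)$. With probability at least $1-\delta$, the bound on $P_k$ in Lemma 4 gives $\|\mathbf e_{k+1}\|\le\rho(k/N)^{-3/4}$ for $1\le k\le N$. These bounds decrease in $k$, so their mean over a suffix is at most their overall mean. Hence

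$$\|\mathbf e_T\|\le\rho,\qquad\operatorname{avg}\|\mathbf e_t\|\le\rho\int_0^1x^{-3/4}\,dx=4\rho.$$

Recentering the quadratic shows that $\widetilde{\mathbf w}=\mathcal C_{2L}(\mathbf w_*,\ \operatorname{avg}\hat{\mathbf g}_t-2L\mathbf e_T)$. Lemma 1 at the single point $\mathbf w_*$, with $2L$ in place of $L$, gives

$$\begin{aligned}\phi(\widetilde{\mathbf w})-\phi(\mathbf w_*)&\le\frac1{4L}\big\|\operatorname{avg}\boldsymbol\xi_t+\operatorname{avg}\big(\nabla F(\mathbf w_*)-\nabla F(\mathbf w_t)\big)+2L\mathbf e_T\big\|^2\\&\le\frac1{4L}\big(\|\operatorname{avg}\boldsymbol\xi_t\|+6L\rho\big)^2\le\frac1{2L}\|\operatorname{avg}\boldsymbol\xi_t\|^2+18L\rho^2.\end{aligned}$$

Lemma 3 and $N\ge3T/4$ finish the proof. □

By (6), this implies [1, Theorem 2] with $C_3G^2=120\tilde G^2$, and without its term in $1/(1-\alpha)$. As explained in Remark 1, $C_3G^2$ is a multiple of $\tilde G^2$ in [1] as well.

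Table 1 compares the two proofs of the main theorem.

**TABLE 1. Ingredients of the Proofs for AverageSL**

| Step | In [1] | Here |
|---|---|---|
| Conversion | Descent inequality, Taylor expansions and distance bounds | Jensen's inequality on translates (Lemma 1) |
| Suffix error | Imported distance bound and peeled Freedman inequality [2] | One telescoping sum and Lemma 2 |
| Vector noise | Imported matrix Freedman inequality [3] | One telescoping sum and Lemma 2 |

## 5 Conclusion

The main guarantee for sparse online-to-batch conversion follows from Jensen's inequality, two telescoping sums and one scalar martingale inequality. For fixed $\alpha$, the proof gives AverageSL the dimension-free rate $\mathcal O(\log(1/\delta)/\lambda T)$ for every $T\ge4$, with no assumption on third derivatives. Smoothness enters the main proof only through Lemma 1, so an extension to nonsmooth losses, the question left open in [1], could keep the probabilistic part unchanged.
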